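\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\DC}{\Delta_{\mathrm{Ch}}}
\newcommand{\DS}{\Delta_{\mathrm{sum}}}

\begin{document}

\title{\bf A sharp limit on improving the worst-case Chernoff test for a sum of bounded independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loper and Regier computed the worst-case Chernoff bound for a sum of independent variables lying in intervals of unequal lengths, and suggested using it to test the mean of the sum. We determine how far that test can be improved at small error probabilities. Our criterion is the smallest excess over the null mean that a level-$\alpha$ test is guaranteed to detect with power $1-\beta$. As $\alpha,\beta\to0$, no test, even one that sees the individual variables, reduces this excess by more than a factor $1/(1-\Omega)+o(1)\approx2.31$, where $\Omega e^{\Omega}=1$. Examples attain this factor. We also find the limiting factor as a function of the ratio of the null mean to the critical value. It equals $2$ exactly when the ratio is at least $1/4$. For ratios strictly between $0$ and $1/4$, our matching examples assume $\log(1/\alpha)=o(\log(1/\beta))$.
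\end{abstract}

\section{Introduction}

Hoeffding's inequalities \citep{hoeffding} are the standard route to inference about bounded variables without a parametric model. Let $X_1,\ldots,X_n$ be independent with $X_i\in[0,b_i]$, and let $S$ be their sum. Under the hypothesis $\E[S]\le\mu$, the method behind those inequalities gives
\begin{equation}\label{eq:bound}
\Prob(S\ge a)\le e^{\varphi^*(a)},\qquad
\varphi^*(a)=\sup_{P}\,\inf_{t\ge0}\left(\log\E_P[e^{tS}]-ta\right),
\end{equation}
where $P$ ranges over the product laws allowed by the hypothesis. Hoeffding evaluated $\varphi^*$ for equal lengths $b_i$. \citet{loper} reduced the general case to a convex problem in two variables, with hypothesis testing as the intended application. We call the test that rejects when $e^{\varphi^*(S)}<\alpha$ the ``Chernoff test.''

There are two ways to seek a better test. One is to keep the statistic $S$ and sharpen the tail bound, as \citet{talagrand} and \citet{bentkus} did for Hoeffding's inequalities. The other is to change the statistic, accepting some bias in return for less noise, as in \citet{donoho}. The work closest to ours takes the second route. In a class of models that includes independent Bernoulli variables, \citet{jn} show that an optimized affine estimator of a linear functional is minimax at confidence $1-\varepsilon$ up to a factor $2\log(2/\varepsilon)/\log(1/(4\varepsilon))$. \citet{gjn} give analogous near-optimal tests. These results choose their own weights, and do not say what is lost by using $S$. The lower bounds of \citet{shekhar} and \citet{deep} for bounded means concern variables with a common range.

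In this article, we find the largest gain that the two routes can deliver together when the error probabilities are small. Define the margin of a test as the excess of $\E[S]$ over $\mu$ beyond which its power is always at least $1-\beta$. Let $\DC$ be the margin of the Chernoff test and $\Delta^*$ the best margin of any level-$\alpha$ test based on $(X_1,\ldots,X_n)$. We prove that
\begin{equation}\label{eq:main}
\lim_{\alpha,\beta\to0}\ \sup_{n,\vb,\mu}\ \frac{\DC}{\Delta^*}=\frac{1}{1-\Omega}=2.310\ldots,
\end{equation}
where $\Omega=0.567\ldots$ solves $\Omega e^\Omega=1$. More precisely, if $s$ is the critical value of the Chernoff test, the ratio is at most $(1+o(1))\,C(\mu/s)$ for an explicit function $C$, which equals $2$ exactly when $s\le4\mu$. Each value $C(\theta)$ is attained in the limit, under the extra assumption $\log(1/\alpha)=o(\log(1/\beta))$ when $0<\theta<1/4$. The loss is specific to unequal lengths: for equal lengths, the limit in \eqref{eq:main} is $1$. We know of no earlier uniform bound on this ratio for unequal lengths.

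\section{Notation and preliminaries}

Throughout, $\vb\in(0,\infty)^n$, $0<\mu<\sum_ib_i$, and $\alpha,\beta\in(0,1/2)$. We write $A=\log(1/\alpha)$ and $B=\log(1/\beta)$. The letter $P$ denotes a product law on $\prod_i[0,b_i]$. A test is a measurable function $\phi$ from this box to $[0,1]$, giving the probability of rejection. It has level $\alpha$ if $\E_P[\phi]\le\alpha$ whenever $\E_P[S]\le\mu$. Its margin is
\[
\Delta(\phi)=\sup\left\{\E_P[S]-\mu:\ \E_P[1-\phi]>\beta\right\}.
\]
Let $\Delta^*$ be the infimum of $\Delta(\phi)$ over all level-$\alpha$ tests, and $\DS$ the infimum over those that are functions of $S$.

We will use the relative entropy form of \eqref{eq:bound}. For $p,q\in[0,1]$, let
\begin{equation}\label{eq:kl}
\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}=\int_p^q\frac{q-t}{t(1-t)}\,dt .
\end{equation}
The vectors $\vp,\vq,\vq',\vr$ always lie in $[0,1]^n$. The function $K(\vq,\vp)=\sum_i\kl(q_i,p_i)$ is jointly convex and lower semicontinuous. Recall that
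\begin{equation}\label{eq:gibbs}
\log(1-p+pe^t)=\max_{q\in[0,1]}\left(tq-\kl(q,p)\right),
\end{equation}
with maximizer $q=pe^t/(1-p+pe^t)$. The minimax theorem of \citet{sion}, applied on the compact convex set $\{\vq:K(\vq,\vp)<\infty\}$, therefore gives, for any real vector $\boldsymbol w$,
\begin{equation}\label{eq:entropy}
\inf_{t\ge0}\Big(\sum_i\log(1-p_i+p_ie^{tw_i})-ta\Big)=-\inf\{K(\vq,\vp):\boldsymbol w\cdot\vq\ge a\}.
\end{equation}

Among variables in $[0,b_i]$ with a given mean, the one supported on $\{0,b_i\}$ has the largest moment generating function at every real argument. Taking $\boldsymbol w=\vb$ in \eqref{eq:entropy} thus shows that $\varphi^*(a)<-A$ if and only if $a$ exceeds
\begin{equation}\label{eq:s}
s=\max\{\vb\cdot\vq:\ \vb\cdot\vp\le\mu,\ K(\vq,\vp)\le A\}.
\end{equation}
So the Chernoff test rejects when $S>s$. Letting $a\downarrow s$ in \eqref{eq:bound} shows that it has level $\alpha$. Next, let
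\begin{equation}\label{eq:nu}
\nu=\max\{\vb\cdot\vr:\ \vb\cdot\vq'\le s,\ K(\vq',\vr)\le B\},
\end{equation}
and note that $\nu\ge s>\mu$. Taking $\boldsymbol w=-\vb$ in \eqref{eq:entropy} shows that $\Prob(S\le s)\le\beta$ whenever $\E[S]>\nu$. Hence
\begin{equation}\label{eq:chain}
\Delta^*\le\DS\le\DC\le\nu-\mu .
\end{equation}

Our constants come from the Poisson divergence $\ell(a,z)=a\log(a/z)-a+z$. A sum $S'$ of independent $[0,1]$-valued variables with $\E[S']=z$ satisfies $\log\E[e^{tS'}]\le z(e^t-1)$, so
\begin{equation}\label{eq:poisson}
\Prob(S'\ge a)\le e^{-\ell(a,z)}\ \ (a\ge z),\qquad \Prob(S'\le a)\le e^{-\ell(a,z)}\ \ (0\le a\le z).
\end{equation}
For $a,y\ge0$, let $U(a,y)$ be the unique $z\ge a$ with $\ell(a,z)=y$. For $z\ge a$ we have $\ell(a,z)=\sup_{0<x<1}(xz+a\log(1-x))$, and therefore
\begin{equation}\label{eq:U}
U(a,y)=\inf_{0<x<1}\frac{y-a\log(1-x)}{x}.
\end{equation}
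The function $U$ is continuous, increasing in each argument, and homogeneous of degree one. It satisfies $U(a,0)=a$, $U(0,y)=y$, and $U(a,y)/y\to1$ as $y\to\infty$.

It remains to bound $\Delta^*$ from below by the right multiple of $\nu-\mu$, which is the task of the next section.

\section{Bounding the gain over the Chernoff test}

We proceed in two steps. We first bound $\Delta^*$ below by the value of a single convex problem. We then compare that value with the result of solving \eqref{eq:s} and \eqref{eq:nu} in succession.

Problems \eqref{eq:s} and \eqref{eq:nu} involve two intermediate vectors, $\vq$ and $\vq'$, which are linked only through their totals. A test that sees every variable may be able to tell them apart. Requiring them to coincide gives
\begin{equation}\label{eq:W}
W=\max\{\vb\cdot\vr:\ \vb\cdot\vp\le\mu,\ K(\vq,\vp)\le A,\ K(\vq,\vr)\le B\}-\mu .
\end{equation}
This is the classical tradeoff between error exponents \citep{blahut}, optimized over both hypotheses in the spirit of \citet{gjn}. Known converse techniques, chiefly that of \citet{liu}, show that $W$ limits every test.

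\begin{theorem}\label{thm:converse}
Let $\kappa=\max(\kappa_0,\kappa_1)$, where
\[
\kappa_0=\min\left(\frac{\kl(1/2,\alpha)}{A},\frac{\kl(1/2,\beta)}{B}\right),\qquad
\kappa_1=\begin{cases}\big(1-\sqrt{\log(9B)/B}\,\big)^2&\text{if }B\ge4,\\0&\text{otherwise.}\end{cases}
\]
Then $\Delta^*\ge\kappa W$.
\end{theorem}

The number $\kappa$ is positive, does not depend on $(n,\vb,\mu)$, and tends to $1$ as $\beta\to0$, uniformly in $\alpha$.

The second step is our main contribution. For $\theta\in[0,1)$, define
\begin{equation}\label{eq:C}
C(\theta)=\sup_{y\ge0}\ \frac{1-2\theta+U(1,y)}{1-2\theta+U(\theta,y)} .
\end{equation}

\begin{proposition}\label{prop:C}
The supremum in \eqref{eq:C} is attained, and $C$ is continuous and nonincreasing. Moreover, $C(0)=1/(1-\Omega)$, and $C(\theta)\ge2$ with equality if and only if $\theta\ge1/4$.
\end{proposition}

\begin{theorem}\label{thm:compare}
For all $n$, $\vb$, $\mu$, $\alpha$, and $\beta$,
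\[
\nu-\mu\le C(\mu/s)\,W.
\]
If the lengths $b_i$ are all equal, then $\nu-\mu\le W$.
\end{theorem}

Combining \eqref{eq:chain} with the two theorems gives the lower bound
\begin{equation}\label{eq:lower}
\Delta^*\ \ge\ \frac{\kappa}{C(\mu/s)}\,\DC\ \ge\ \kappa\,(1-\Omega)\,\DC ,
\end{equation}
and gives $\Delta^*\ge\kappa\DC$ for equal lengths. In the simulations of \citet{loper}, $\mu\ge0.8\sum_ib_i\ge0.8s$, so the relevant value of $C$ is $2$. Inequality \eqref{eq:lower} holds at all error probabilities below $1/2$, but we claim sharpness only in the limit. At $\alpha=\beta=0.05$, for instance, it gives $\DC\le8.4\,\Delta^*$.

No such guarantee holds for the test based on Hoeffding's bound $\exp(-2(a-\mu)^2/\sum_ib_i^2)$. With $\mu=1$, unit lengths, and $n$ large, its margin is at least $\sqrt{nA/2}$. By Markov's inequality and \eqref{eq:poisson}, rejecting when $S>1/\alpha$ has level $\alpha$ and margin at most $U(1/\alpha,B)$ for every $n$.

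\section{Examples}

Two distinct lengths suffice to match \eqref{eq:lower}. Take one long interval, of length $H$, and many intervals of length $1$. A test that discards the long variable pays about $H$ in margin, because an alternative can place that much of its mean there. A test based on $S$ pays this amount twice. Its critical value must allow for the long variable being $H$ under the null, and it must still reject when that variable is $0$ under the alternative.

There is also a second cost. The short variables must now clear a threshold near $s$ instead of one near $\mu$. Their fluctuations at that threshold are larger by a factor of about $\sqrt{s/\mu}$. This factor exceeds $2$ when $s>4\mu$, which explains the transition in Proposition~\ref{prop:C}.

\begin{theorem}\label{thm:sum}
Fix $\theta\in[0,1)$ and let $\alpha,\beta\to0$ along a sequence. If $0<\theta<1/4$, assume also that $A/B\to0$. Then there are choices of $\vb=(H,1,\ldots,1)$ and $\mu$ along the sequence for which $\mu/s\to\theta$ and both $\DS/\Delta^*$ and $\DC/\Delta^*$ tend to $C(\theta)$.
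\end{theorem}

The case $\theta=0$, together with \eqref{eq:lower}, proves \eqref{eq:main}. In these examples the statistic is responsible for the whole limiting loss, so even the exact worst-case tail of $S$ would not reduce it. With a slightly smaller null mean, the tail bound is responsible instead.

\begin{theorem}\label{thm:markov}
Let $\alpha,\beta\to0$ along a sequence. Then there are choices of $\vb=(H,1,\ldots,1)$ and $\mu$ for which the level-$\alpha$ test $\phi=\mathbf 1\{S>\mu/\alpha\}$ satisfies $\DC/\Delta(\phi)\to1/(1-\Omega)$.
\end{theorem}

Thus a sharper tail bound can gain a factor $1/(1-\Omega)$ in the limit, and so can a better statistic. By \eqref{eq:lower}, using both gains no more than that.

\appendix
\section*{Proofs}

Write $\E_{\vq}$ for expectation when the $X_i$ are independent and $X_i$ equals $b_i$ with probability $q_i$ and $0$ otherwise. The first lemma is the reverse hypercontractive step of \citet{liu}, which rests on \citet{mossel}. We include a direct proof.

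\begin{lemma}\label{lem:smooth}
Let $K(\vq,\vr)<\infty$, $\eta\in(0,1)$, and $\vr'=(1-\eta)\vr+\eta\vq$. Every function $\psi$ with values in $[0,1]$ satisfies
\[
\E_{\vr'}[\psi]\ge(\E_{\vq}[\psi])^{1/\eta}\,e^{-K(\vq,\vr)}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=\eta/(1-\eta)$. For $\xi>0$ and $\zeta=(1-\eta)\xi+\eta$, we claim that
\[
\zeta^{-\varepsilon}\le1+\varepsilon\big(\eta(\xi-1)-\log\xi\big).
\]
The two sides have the same value and derivative at $\xi=1$. Their second derivatives in $\xi$ are $\varepsilon(1-\eta)\zeta^{-1}\zeta^{-1/(1-\eta)}$ and $\varepsilon\xi^{-2}$. The first is at most the second, because $\zeta\ge(1-\eta)\xi$ and $\zeta\ge\xi^{1-\eta}$. This proves the claim.

Let $\xi_i$ be the likelihood ratio of $r_i$ to $q_i$ at $X_i$, defined on the support of the latter law. Then $\zeta_i=(1-\eta)\xi_i+\eta$ is the likelihood ratio of $r_i'$ to $q_i$. Since $\E_{\vq}[\xi_i]\le1$, the claim gives $\E_{\vq}[\zeta_i^{-\varepsilon}]\le1+\varepsilon\kl(q_i,r_i)$. So $Z=\prod_i\zeta_i$ satisfies $\E_{\vq}[Z^{-\varepsilon}]\le e^{\varepsilon K(\vq,\vr)}$. By $\psi\le\psi^\eta$ and H\"older's inequality,
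\[
\E_{\vq}[\psi]\le(\E_{\vq}[\psi Z])^\eta(\E_{\vq}[Z^{-\varepsilon}])^{1-\eta}\le(\E_{\vr'}[\psi])^\eta e^{\eta K(\vq,\vr)}.\qedhere
\]
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:converse}]
$\Delta^*\ge\max(\kappa_0,\kappa_1)\,W$.
\end{theorem*}

\begin{proof}
Let $\bar{\vp}$ be the constant vector with $\vb\cdot\bar{\vp}=\mu$. The triple $(\bar{\vp},\bar{\vp},\bar{\vp})$ shows that $W\ge0$. Let $(\vp,\vq,\vr)$ attain the maximum in \eqref{eq:W}. We may assume that $\vb\cdot\vq\ge\mu$. Otherwise, move $\vq$ toward $\vr$ until $\vb\cdot\vq=\mu$ and set $\vp=\vq$, which preserves feasibility by convexity. For $\lambda\in(0,1)$, put
\[
(\vp_\lambda,\vq_\lambda,\vr_\lambda)=\lambda(\vp,\vq,\vr)+(1-\lambda)(\bar{\vp},\bar{\vp},\bar{\vp}).
\]
Then $\vb\cdot\vp_\lambda\le\mu\le\vb\cdot\vq_\lambda$ and $\vb\cdot\vr_\lambda=\mu+\lambda W$. Also $K(\vq_\lambda,\vp_\lambda)\le\lambda A$ and $K(\vq_\lambda,\vr_\lambda)\le\lambda B$.

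Let $\phi$ have level $\alpha$, and put $\psi=1-\phi$ and $g=\E_{\vq_\lambda}[\psi]$. The data processing inequality gives
\begin{equation}\label{eq:dpi}
\kl(1-g,\E_{\vp_\lambda}[\phi])\le\lambda A,\qquad \kl(g,\E_{\vr_\lambda}[\psi])\le\lambda B .
\end{equation}
Note that $\kappa_0\le1/2$. If $\lambda<\kappa_0$, the first inequality and $\E_{\vp_\lambda}[\phi]\le\alpha$ force $g>1/2$. The second then forces $\E_{\vr_\lambda}[\psi]>\beta$. Hence $\Delta(\phi)\ge\lambda W$, and we let $\lambda\uparrow\kappa_0$.

Now suppose $B\ge4$. Let $\eta=\sqrt{\log(9B)/B}\in(0,1)$ and $\lambda=1-\eta$. The entropy of a Bernoulli$(g)$ variable is at most $g\log(e/g)\le2\sqrt{g/e}$. So the first inequality in \eqref{eq:dpi} gives $(1-g)A-2\sqrt{g/e}\le(1-\eta)A$. As $A\ge\log2$, this implies $\eta\le g+2\sqrt g\le3\sqrt g$, whence $g\ge\eta^2/9>1/(9B)$. Lemma~\ref{lem:smooth}, with $\vr'=(1-\eta)\vr_\lambda+\eta\vq_\lambda$, gives
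\[
\E_{\vr'}[\psi]>(9B)^{-1/\eta}e^{-(1-\eta)B}=e^{-B}=\beta .
\]
Therefore $\Delta(\phi)\ge\vb\cdot\vr'-\mu\ge(1-\eta)^2W$.
\end{proof}

To study $C$, we use a dual description. For $\theta\in[0,1]$ and $c,x\in(0,1)$, let
\begin{align*}
f_{\theta,c}(x)&=\log(1-cx)-\theta\log(1-x)+(1-c)(1-2\theta)x\\
&=(1-2c)(1-\theta)x+\sum_{j\ge2}(\theta-c^j)\frac{x^j}{j}.
\end{align*}

\begin{lemma}\label{lem:dual}
Let $\theta\in[0,1)$ and $c\in(0,1)$. Then $C(\theta)\le1/c$ if and only if $f_{\theta,c}\ge0$ on $(0,1)$.
\end{lemma}

\begin{proof}
The denominator in \eqref{eq:C} is at least $1-\theta>0$. So $C(\theta)\le1/c$ means that
\begin{equation}\label{eq:Cineq}
cU(1,y)\le U(\theta,y)+(1-c)(1-2\theta)\quad\text{for all }y\ge0.
\end{equation}
If $f_{\theta,c}\ge0$, then \eqref{eq:U} gives, for every $x\in(0,1)$,
\[
cU(1,y)\le\frac{y-\log(1-cx)}x\le\frac{y-\theta\log(1-x)}x+(1-c)(1-2\theta).
\]
Taking the infimum over $x$ yields \eqref{eq:Cineq}. Conversely, fix $x$, and let $z=1/(1-cx)$ and $y=z-1-\log z$. Then $cU(1,y)=cz=(y-\log(1-cx))/x$, while $U(\theta,y)\le(y-\theta\log(1-x))/x$. Substituting in \eqref{eq:Cineq} gives $f_{\theta,c}(x)\ge0$.
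\end{proof}

\begin{proposition*}[Restatement of Proposition~\ref{prop:C}]
The supremum in \eqref{eq:C} is attained, $C$ is continuous and nonincreasing, $C(0)=1/(1-\Omega)$, and $C(\theta)\ge2$ with equality if and only if $\theta\ge1/4$.
\end{proposition*}

\begin{proof}
The ratio in \eqref{eq:C} is jointly continuous and equals $2$ at $y=0$. It tends to $1$ as $y\to\infty$, uniformly in $\theta$, because $y\le U(\theta,y)\le U(1,y)$. This gives attainment, continuity, and $C\ge2$.

The other claims follow from Lemma~\ref{lem:dual}. The function $f_{\theta,c}$ is affine in $\theta$, and its series shows that $f_{1,c}\ge0$. So nonnegativity at $\theta$ implies nonnegativity on $[\theta,1]$, and $C$ is nonincreasing. The series also shows that $f_{\theta,1/2}\ge0$ if and only if $\theta\ge1/4$. Finally, $f_{0,c}$ is concave and vanishes at $0$. It is therefore nonnegative on $(0,1)$ if and only if $\log(1-c)+1-c\ge0$, that is, $1-c\ge\Omega$.
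\end{proof}

Theorem~\ref{thm:compare} needs two more scalar facts. The first converts an upward deviation into a downward deviation of the same size, located nearer to zero.

\begin{lemma}\label{lem:shift}
Let $0<p<q\le1$ and $0<\rho\le1$. There is $q'\in[0,\rho p]$ such that $\kl(q',q'+q-p)\le\kl(q,p)/\rho$.
\end{lemma}

\begin{proof}
Let $d=q-p$, $p_*=\min(p,1-q)$, and $V(t)=t(1-t)$. We first show that $\kl(p_*,p_*+d)\le\kl(q,p)$. If $p_*=1-q$, this is an equality by symmetry. Otherwise $p_*=p$ and $\bar t=(p+q)/2<1/2$, and \eqref{eq:kl} gives
\[
\kl(q,p)-\kl(p,q)=\int_0^{d/2}2t\left(\frac1{V(\bar t-t)}-\frac1{V(\bar t+t)}\right)dt\ge0 .
\]
Now take $q'=\rho p_*$. For $t\in[0,d]$ we have $V(\rho p_*+t)\ge\rho V(p_*+t)$, so
\[
\kl(q',q'+d)=\int_0^d\frac{t\,dt}{V(\rho p_*+t)}\le\frac{\kl(p_*,p_*+d)}\rho.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gamma}
For $m>0$ and $x\in(0,1)$, let
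\[
\Gamma_m(x)=\max_{q,r\in[0,1]}\big(mxr+mq\log(1-x)-\kl(q,r)\big).
\]
If $m\le1$, then $\Gamma_m(x)=0$. If $m>1$, there is a maximizer with $0<q\le1-1/m$. In both cases, $\Gamma_m(cx)\le c\,\Gamma_m(x)$ for all $c\in(0,1)$.
\end{lemma}

\begin{proof}
Put $z=1-x$. By \eqref{eq:gibbs},
\[
\Gamma_m(x)=\max_{r\in[0,1]}\big(mxr+\log(1-r(1-z^m))\big),
\]
and for each $r>0$ the optimal $q$ lies in $(0,r]$. If $m\le1$, then $1-z^m\ge mx$, and the maximum is $0$.

If $m>1$, the objective is concave in $r$, with stationary point
\[
r(x)=\frac1{1-z^m}-\frac1{mx}>0 .
\]
The inequality $r'(x)\ge0$ is equivalent to $1-z^m\ge m(1-z)z^{(m-1)/2}$. With $z=e^{-2t}$, this reads $\sinh(mt)\ge m\sinh t$, which holds by convexity. So $r(x)$ is nondecreasing, and it is at most its limit $1-1/m$ at $x=1$. Hence $r(x)$ is the maximizer, and $q\le1-1/m$.

Substitution gives $\Gamma_m(x)=h(mx\,r(x))$, where $h(t)=t-\log(1+t)$. On $[0,\infty)$ the function $h$ is increasing and convex, with $h(0)=0$. Thus $\Gamma_m(cx)\le h(c\,mx\,r(x))\le c\,\Gamma_m(x)$.
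\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:compare}]
$\nu-\mu\le C(\mu/s)\,W$, and $\nu-\mu\le W$ if the lengths are equal.
\end{theorem*}

\begin{proof}
Let $(\vp,\vq)$ attain \eqref{eq:s} and let $(\vq',\vr)$ attain \eqref{eq:nu}. If the lengths are equal, averaging over permutations lets us take all four vectors constant. Then $\vq'\le\vq$, so $(\vp,\vq,\max(\vq,\vr))$ is feasible in \eqref{eq:W}. This proves the second claim.

For the first, put $\theta=\mu/s$, $c=1/C(\theta)$, and $k=1-c$. By Proposition~\ref{prop:C}, $c\le1/2$ and $k\le\Omega$. In particular,
\begin{equation}\label{eq:golden}
k(1+k)\le1 .
\end{equation}

\emph{Step 1: duality.} For $\gamma,u,v\ge0$, define
\begin{align*}
\Psi(b)&=\sup_{p,q,r}\big(b(r-\gamma p)-u\kl(q,p)-v\kl(q,r)\big),\\
D&=\gamma\mu+uA+vB+\sum_i\Psi(b_i).
\end{align*}
The supremum is over the convex set of triples in $[0,1]^3$ with both divergences finite. Note that $\Psi\ge0$. The point $\vp=\vq=\vr=\boldsymbol0$ satisfies the three constraints in \eqref{eq:W} strictly, so Lagrange duality gives $\mu+W=\inf_{\gamma,u,v\ge0}D$. Adding $\varepsilon$ to $u$ and $v$ raises $D$ by at most $\varepsilon(A+B)$. It therefore suffices to show that
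\begin{equation}\label{eq:goal}
D\ge\mu+c(\nu-\mu)\qquad\text{for all }\gamma\ge0\text{ and }u,v>0 .
\end{equation}

Suppose $\gamma\le1$. The triples $(p_i,q_i,q_i)$ give $D\ge s$. The triples $(q_i',q_i',r_i)$ give $D\ge\nu-\gamma(s-\mu)\ge\nu-s+\mu$. Averaging yields $D\ge(\mu+\nu)/2$, which implies \eqref{eq:goal}. From now on, $\gamma>1$.

\emph{Step 2: splitting the multiplier.} The function
\[
x\mapsto u\log(1+\gamma vx/u)+v\log(1-x)
\]
is positive for small $x>0$ and tends to $-\infty$ as $x\uparrow1$. Fix a root $x\in(0,1)$, and put
\[
t_1=\log(1+\gamma vx/u),\qquad t_2=-\log(1-x),\qquad w=t_2/x .
\]
Then $ut_1=vt_2$, $\gamma=w(e^{t_1}-1)/t_1$, and $1=w(1-e^{-t_2})/t_2$. It follows that $\gamma-w\ge wt_1/2$ and $0\le w-1\le wt_2/2$. Hence
\begin{equation}\label{eq:split}
u(\gamma-w)\ge v(w-1)\ge0 .
\end{equation}

\emph{Step 3: downward deviations.} Fix a length $b>0$ and let $m=b/(vx)$. We claim that
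\begin{equation}\label{eq:PsiGamma}
\Psi(b)\ge v\,\Gamma_m(x)=\max_{q,r}\big(b(r-wq)-v\kl(q,r)\big).
\end{equation}
For $m\le1$, the right side is zero. For $m>1$, take the maximizer $(q,r)$ from Lemma~\ref{lem:gamma} and set $p=qe^{-t_1}$. On $[p,q]$ we have $1/(1-t)\le m$, so \eqref{eq:kl} gives $\kl(q,p)\le m(qt_1-q+p)$. Also $b\gamma p=mu(e^{t_1}-1)p=mu(q-p)$. Therefore
\[
b\gamma p+u\kl(q,p)\le mut_1q=bwq,
\]
and the triple $(p,q,r)$ proves \eqref{eq:PsiGamma}. Lemma~\ref{lem:gamma} now gives $c\Psi(b)\ge v\Gamma_m(cx)$. That is, for all $q',r\in[0,1]$,
\begin{equation}\label{eq:down}
c\Psi(b)\ge b\left(cr+\frac{\log(1-cx)}x\,q'\right)-v\kl(q',r).
\end{equation}

\emph{Step 4: upward deviations.} We claim that, for all $p,q\in[0,1]$,
\begin{equation}\label{eq:up}
k\Psi(b)\ge b\big(k(q-p)-(\gamma-w)p\big)-u\kl(q,p).
\end{equation}
We may assume $0<p<q$, since otherwise the right side is at most zero.

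If $u<kv$, then \eqref{eq:split} gives $w-1\le k(\gamma-w)$. By \eqref{eq:golden},
\[
k(\gamma-1)\le k(1+k)(\gamma-w)\le\gamma-w .
\]
The triple $(p,q,q)$ gives $k\Psi(b)\ge kb(q-p)-k(\gamma-1)bp-ku\kl(q,p)$, and \eqref{eq:up} follows.

If $u\ge kv$, apply Lemma~\ref{lem:shift} with $\rho=kv/u$, and insert the pair $(q',q'+q-p)$ in \eqref{eq:PsiGamma}. This gives
\[
k\Psi(b)\ge kb(q-p)-k\rho(w-1)bp-u\kl(q,p).
\]
By \eqref{eq:split}, $k\rho(w-1)\le k^2(\gamma-w)\le\gamma-w$, and \eqref{eq:up} follows again.

\emph{Step 5: summation.} Add \eqref{eq:up} at $(b_i,p_i,q_i)$ to \eqref{eq:down} at $(b_i,q_i',r_i)$ and sum over $i$. The constraints in \eqref{eq:s} and \eqref{eq:nu} give
\begin{align*}
D&\ge\gamma\mu+k(s-\mu)-(\gamma-w)\mu+c\nu+\frac{s\log(1-cx)}x\\
&=\mu+c(\nu-\mu)+\frac sx\,f_{\theta,c}(x).
\end{align*}
The last term is nonnegative by Lemma~\ref{lem:dual}. This proves \eqref{eq:goal}.
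\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:sum}]
Fix $\theta\in[0,1)$ and let $\alpha,\beta\to0$, with $A/B\to0$ if $0<\theta<1/4$. For suitable $\vb=(H,1,\ldots,1)$ and $\mu$, we have $\mu/s\to\theta$, and both $\DS/\Delta^*$ and $\DC/\Delta^*$ tend to $C(\theta)$.
\end{theorem*}

\begin{proof}
If $\theta<1/4$, let $y>0$ attain the supremum in \eqref{eq:C} and put $M=B/y$. If $\theta\ge1/4$, the supremum is attained at $y=0$, and we put $M=(A+B)^2$. In every case $M\to\infty$ and $B/M\to y$. Also $A/M\to0$ whenever $\theta>0$. Set
\[
z=U(1,y),\qquad H=(1-\theta)M,\qquad\mu=\theta M+2\alpha H .
\]
Let $X_1\in[0,H]$, and let $S'=S-X_1$ be a sum of $N$ variables in $[0,1]$. Choose $N\ge zM$ so large that, for all integers $1\le j\le M$,
\begin{equation}\label{eq:N}
\Prob\big(\mathrm{Binomial}(N,zj/N)=j\big)\ge\frac12\,\frac{e^{-zj}(zj)^j}{j!}\ge\frac{e^{-jy}}{2e\sqrt j}.
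\end{equation}
The first inequality can be arranged by the Poisson limit theorem. The second uses $j!\le e\sqrt j\,(j/e)^j$ and $z-1-\log z=y$. Fix $\varepsilon\in(0,1)$.

\emph{Tests based on the sum.} Let $\phi(S)$ have level $\alpha$, and let $a\in[0,M]$. Let $X_1$ equal $\min(a,H)$ with probability $2\alpha$ and $0$ otherwise. Let the other variables be constants with sum $a-\min(a,H)\le\theta M$. This law satisfies the null hypothesis, and $\Prob(S=a)\ge2\alpha$. Hence $\phi\le1/2$ on $[0,M]$. Applied to the Chernoff test, this also shows that $s\ge M$.

Now let $j=\lfloor(1-\varepsilon)M\rfloor$ and consider the following alternative. The variable $X_1$ equals $0$ with probability $\varepsilon$ and $H$ otherwise. If $y=0$, so that $z=1$, the other variables are constants with sum $j$, and $\Prob(S=j)\ge\varepsilon$. If $y>0$, they are Bernoulli$(zj/N)$, and \eqref{eq:N} gives
\[
\Prob(S=j)\ge\frac{\varepsilon\,e^{-(1-\varepsilon)B}}{2e\sqrt{B/y}} .
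\]
In both cases $\Prob(S=j)>2\beta$ eventually. So, eventually, every test based on $S$ satisfies
\begin{equation}\label{eq:exlower}
\phi(j)\le1/2\quad\Longrightarrow\quad\mu+\Delta(\phi)\ge(1-\varepsilon)H+zj .
\end{equation}
Since $\varepsilon$ is arbitrary, $\liminf\DS/M\ge1-2\theta+U(1,y)$.

\emph{Discarding the long variable.} We always have $\E[S']\ge\E[S]-H$. By \eqref{eq:poisson}, any test $\phi$ that rejects whenever $S'>a$ therefore satisfies
\begin{equation}\label{eq:exupper}
\mu+\Delta(\phi)\le H+U(a,B).
\end{equation}
Take $a=(\theta+\varepsilon)M$. Eventually $a>\mu$ and $\ell(a,\mu)>A$. For $\theta>0$, this holds because $\ell(a,\mu)/M\to\ell(\theta+\varepsilon,\theta)>0$ and $A/M\to0$. For $\theta=0$, it holds because $\ell(a,\mu)\ge\varepsilon M(A+\log(\varepsilon/2)-1)$ and both $A$ and $M$ diverge. By \eqref{eq:poisson}, the test $\mathbf1\{S'>a\}$ then has level $\alpha$. Since $\varepsilon$ is arbitrary, \eqref{eq:exupper} gives $\limsup\Delta^*/M\le1-2\theta+U(\theta,y)$.

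\emph{The critical value.} Under the null, $\log\E[e^{tS}]\le tH+\mu(e^t-1)$ for $t\ge0$. So eventually $\varphi^*(H+a)\le-\ell(a,\mu)<-A$, which means that $s<H+a=(1+\varepsilon)M$. Hence $s/M\to1$ and $\mu/s\to\theta$.

We have shown that $\liminf\DS/\Delta^*\ge C(\theta)$. By \eqref{eq:lower} and the continuity of $C$, we also have $\limsup\DC/\Delta^*\le C(\theta)$. As $\DS\le\DC$, both ratios converge to $C(\theta)$.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:markov}]
Let $\alpha,\beta\to0$. For suitable $\vb=(H,1,\ldots,1)$ and $\mu$, the level-$\alpha$ test $\phi=\mathbf1\{S>\mu/\alpha\}$ satisfies $\DC/\Delta(\phi)\to1/(1-\Omega)$.
\end{theorem*}

\begin{proof}
Take $y$, $M$, $H=M$, and $N$ from the preceding proof with $\theta=0$, but set $\mu=\alpha M/A$. Markov's inequality shows that $\phi$ has level $\alpha$. It rejects whenever $S'>M/A$, so \eqref{eq:exupper} gives $\limsup\Delta(\phi)/M\le1+U(0,y)$.

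In \eqref{eq:s}, take $p_1=\alpha/A$, $q_1=A/(A+\log A)$, and all other coordinates zero. For large $A$ we have $p_1\le q_1\le1$ and $\kl(q_1,p_1)\le q_1\log(1/p_1)=A$. Thus $s\ge q_1M$, where $q_1\to1$. For each $\varepsilon$, the Chernoff test therefore eventually accepts at $j=\lfloor(1-\varepsilon)M\rfloor$. The proof of \eqref{eq:exlower} did not use the value of $\mu$, so $\liminf\DC/M\ge1+U(1,y)$.

It follows that $\liminf\DC/\Delta(\phi)\ge C(0)=1/(1-\Omega)$, and \eqref{eq:lower} gives the matching upper limit.
\end{proof}

\end{document}
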